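\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bl}{\bar\lambda_{k+1}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\Large\bf A lower model approach for separable convex optimization:\\ a short proof of the nonergodic mixed-type rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Zhang discretized a primal-dual dynamical system to obtain two families of splitting methods for separable convex optimization, and proved nonergodic mixed-type rates for them. This paper gives one short, self-contained proof of all six of their rate theorems, with no extra hypothesis and no loss in the constants. Each primal update, implicit or linearized, is read as a proximal step on a lower model of the objective. The contraction of the Lyapunov function is then the sum of three elementary inequalities, and every decay rate comes from one integral. The argument also covers the continuous model and a third family of methods that was announced without proof.
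\end{abstract}

\noindent{\bf Keywords:} separable convex optimization, primal-dual method, splitting, lower model, Lyapunov function, nonergodic rate

\section{Introduction}
We study the two-block convex program
\begin{equation}\label{eq:P}
\min_{x\in\X,\,y\in\Y}F(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b.
\end{equation}
The sets $\X\subset\R^m$ and $\Y\subset\R^n$ are closed and convex, $A$ and $B$ are matrices, and $f$ and $g$ are proper, closed and convex. With $\delta_C$ the indicator function of a set $C$, the Lagrangian is
\[
\mathcal L(x,y,\lambda):=F(x,y)+\delta_{\X\times\Y}(x,y)+\ip{\lambda,Ax+By-b}.
\]
We suppose that it has a saddle point $(x^*,y^*,\lambda^*)$ and write $F^*=F(x^*,y^*)$.

Luo and Zhang \cite{LZ} derived six accelerated splitting methods for \eqref{eq:P} from a dynamical system. Their main result, \cite[Theorems 3.1--3.3 and 4.1--4.3]{LZ}, bounds the Lagrangian gap, the objective residual and the feasibility violation at the last iterate by multiples of a scaling factor $\theta_k$. It also gives \emph{mixed-type} bounds on $\theta_k$, which show separately the effects of $\nm A$, $\nm B$, smoothness and strong convexity.

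We reprove this result in full as Theorem~\ref{thm:main}. The methods and the Lyapunov function $\E_k$ are those of \cite{LZ}. The simplification comes from two observations.
\begin{enumerate}
\item[(i)] The implicit and the linearized updates are the same proximal step on a strongly convex lower model of the objective. Only the base point of the model differs. Each of the three parts of $\E_k$ then obeys a one-line inequality, and the cross terms cancel when these are added.
\item[(ii)] The six step size rules are one formula, and the step size satisfies $\ln(1+\alpha_k)=\int_{1/\theta_k}^{1/\theta_{k+1}}\dd t/t$. Summation bounds $k$ by an explicit function of $\theta_k$, with one summand for each block.
\end{enumerate}

\subsection{Outline}
The remainder of the introduction discusses earlier work. Section~\ref{sec:cont} fixes the notation and shows the cancellation for the continuous model. Section~\ref{sec:disc} proves the main theorem, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} checks that the scheme analyzed here agrees with the implementable iterations of \cite{LZ}.

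\subsection{Brief review of the existing proof}
The proof in \cite{LZ} has a separate one-step estimate for each family (Lemmas 3.1 and 4.1 there, the second completed in an appendix). Each splits $\E_{k+1}-\E_k$ into four differences, which are expanded and recombined. To estimate $\theta_k$, the sequence is interpolated piecewise linearly. Two lemmas on a differential inequality, one quoted from \cite{Luo22}, and three lemmas on difference inequalities are then applied to each combination of convex and strongly convex blocks. The term-by-term expansion is also used for one block in \cite{Luo21,Luo22}, and in the recent two-block analysis of Li, Zhao and Sun \cite{LZS}.

The proof below has a single one-step estimate, and needs neither the interpolation nor those five lemmas. Two steps were already short and are kept: the multiplier estimate \eqref{eq:three}, from the proof of \cite[Lemma 3.1]{LZ}, and the identity \eqref{eq:inv} behind the feasibility bound, from the proof of \cite[Theorem 3.1]{Luo21}. Our Lemma~\ref{lem:count} performs directly on the sequence the separation of variables that \cite[Lemma B.2]{LZ} performs on the interpolant.

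\subsection{Related methods for the two-block case}
An ergodic mixed-type rate for a linearized alternating direction method was proved in \cite{OCLP}, nonergodic rates in \cite{LL,TZ}, and lower complexity bounds in \cite{OX}. Sabach and Teboulle \cite{ST} gave a short unified proof of nonergodic $O(1/k)$ and $O(1/k^2)$ rates for Lagrangian methods. It concerns other algorithms and does not give the mixed-type bounds of \cite{LZ}.

\subsection{Lower model approach}
Lower models are classical in the analysis of accelerated methods. They underlie Nesterov's estimate sequences \cite{Nes}, and Tseng \cite{Tseng} combined them with the three-point property of a proximal step and Jensen's inequality. Our inequalities \eqref{eq:one} and \eqref{eq:two} follow his pattern. Basing the model at the output of an implicit step is an idea of G\"uler \cite{Guler}. The framework of Monteiro and Svaiter \cite{MS} treats implicit and linearized steps together, and Burns and Liang \cite{BL} recently linked it to lower models for multi-loop augmented Lagrangian methods. Our contribution is to show that the methods of \cite{LZ} fit this pattern, and to draw all their rates from one estimate.

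\section{The Continuous Dynamical System}\label{sec:cont}
\subsection{Preliminaries}
We use the function classes of \cite{LZ}. For $\mu\ge0$, a proper closed convex function $f$ belongs to $\mathcal S^0_\mu(\X)$ if
\begin{equation}\label{eq:mu}
f(x)\ge f(u)+\ip{p,x-u}+\frac\mu2\nm{x-u}^2\quad\forall\,x,u\in\X,\ p\in\partial f(u).
\end{equation}
By the definition of the normal cone $N_\X$, this extends to $p\in\partial f(u)+N_\X(u)$. The class $\mathcal S^{1,1}_{\mu,L}(\X)$ consists of those $f\in\mathcal S^0_\mu(\X)$ with an $L$-Lipschitz gradient, so that
\begin{equation}\label{eq:L}
f(x)\le f(u)+\ip{\nabla f(u),x-u}+\frac L2\nm{x-u}^2\quad\forall\,x,u\in\X.
\end{equation}

The methods have primal variables $z=(x,y)$ and auxiliary variables $\zeta=(v,w)$. Put $z^*=(x^*,y^*)$ and
\[
r(z):=Ax+By-b,\qquad G(z):=\mathcal L(z,\lambda^*)-F^*.
\]
The saddle point property gives $r(z^*)=0$ and $G\ge0=G(z^*)$. In particular, $G(z)$ equals the Lagrangian gap $\mathcal L(z,\lambda^*)-\mathcal L(z^*,\lambda)$ for every $\lambda$.

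We need one standard fact. If $q$ is a quadratic form, $H-q$ is proper and convex, and $\hat z$ minimizes $H$, then
\begin{equation}\label{eq:growth}
H(\hat z)+q(\hat z-z)\le H(z)\quad\forall\,z.
\end{equation}
Indeed, $H(\hat z)\le H((1-t)\hat z+tz)\le(1-t)H(\hat z)+tH(z)-t(1-t)q(\hat z-z)$ for $0<t<1$. Subtract $H(\hat z)$, divide by $t$ and let $t\to0$.

\subsection{Continuous-time model and exponential decay}
In this subsection only, $\X$ and $\Y$ are the whole spaces, $f\in\mathcal S^{1,1}_{\mu_f,L_f}(\R^m)$ and $g\in\mathcal S^{1,1}_{\mu_g,L_g}(\R^n)$. The system of \cite{LZ} is
\begin{equation}\label{eq:flow}
\begin{gathered}
z'=\zeta-z,\qquad\theta\lambda'=r(\zeta),\qquad\theta'=-\theta,\qquad\gamma'=\mu_f-\gamma,\qquad\beta'=\mu_g-\beta,\\
\gamma v'=\mu_f(x-v)-\nabla f(x)-A^\top\lambda,\qquad
\beta w'=\mu_g(y-w)-\nabla g(y)-B^\top\lambda,
\end{gathered}
\end{equation}
with $\theta(0)=1$ and $\gamma(0),\beta(0)>0$. Define
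\[
D(x,y):=\frac\gamma2\nm x^2+\frac\beta2\nm y^2,\qquad S(x,y):=\frac{\mu_f}2\nm x^2+\frac{\mu_g}2\nm y^2,
\]
and $\E:=D(\zeta-z^*)+G(z)+\frac\theta2\nm{\lambda-\lambda^*}^2$. The next result is \cite[Theorem 2.1]{LZ}. It is not used later, but its proof is the template for the discrete one.

\begin{thm}
Every $C^1$ solution of \eqref{eq:flow} satisfies $\E'+\E\le-S(z')$. Consequently,
\[
e^t\E(t)+\int_0^te^\tau S(z'(\tau))\,\dd\tau\le\E(0)\quad\forall\,t\ge0.
\]
\end{thm}
\begin{proof}
Fix $t$. Let $\Phi:=G(z)+\ip{\nabla G(z),\cdot-z}+S(\cdot-z)$ and $s:=\ip{\lambda-\lambda^*,r(\zeta)}$. The second line of \eqref{eq:flow} says that $(\gamma v',\beta w')=-\nabla\Phi(\zeta)-[A\ B]^\top(\lambda-\lambda^*)$. Using Taylor's formula for the quadratic $\Phi$, we get
\begin{align*}
\big(\tfrac{\dd}{\dd t}+1\big)D(\zeta-z^*)&=S(\zeta-z^*)+\ip{\nabla\Phi(\zeta),z^*-\zeta}-s=\Phi(z^*)-\Phi(\zeta)-s,\\
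\big(\tfrac{\dd}{\dd t}+1\big)G(z)&=\Phi(\zeta)-S(z'),\\
\big(\tfrac{\dd}{\dd t}+1\big)\tfrac\theta2\nm{\lambda-\lambda^*}^2&=s.
\end{align*}
Add these, and note that $\Phi(z^*)\le G(z^*)=0$ by \eqref{eq:mu}. Multiplying by $e^t$ and integrating gives the second claim.
\end{proof}

\section{The Families of Methods}\label{sec:disc}
Let $\alpha_k>0$ be the step size. Starting from $\theta_0=1$ and $\gamma_0,\beta_0>0$, all the methods of \cite{LZ} use the updates
\begin{gather}
\theta_{k+1}=\frac{\theta_k}{1+\alpha_k},\qquad
\gamma_{k+1}=\frac{\gamma_k+\alpha_k\mu_f}{1+\alpha_k},\qquad
\beta_{k+1}=\frac{\beta_k+\alpha_k\mu_g}{1+\alpha_k},\label{eq:par}\\
z_{k+1}=\frac{z_k+\alpha_k\zeta_{k+1}}{1+\alpha_k},\qquad
\lambda_{k+1}=\lambda_k+\frac{\alpha_k}{\theta_k}r(\zeta_{k+1}).\label{eq:avg}
\end{gather}
The first component of $\zeta_{k+1}=(v_{k+1},w_{k+1})$ satisfies
\begin{equation}\label{eq:v}
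\gamma_k\frac{v_{k+1}-v_k}{\alpha_k}\in\mu_f(u_k-v_{k+1})-p_k-\partial h(v_{k+1})-A^\top\bl.
\end{equation}
The multiplier $\bl$ is chosen in Section~\ref{sec:choice}, and $(u_k,p_k,h)$ are as follows.

\begin{assum}\label{as}
The $x$-block has one of two types.
\begin{itemize}
\item \emph{Implicit:} $f\in\mathcal S^0_{\mu_f}(\X)$, and
\[
u_k=x_{k+1},\qquad p_k\in\partial f(x_{k+1})+N_\X(x_{k+1}),\qquad h=0.
\]
In this case we set $f_1:=f$ and $L_f:=0$.
\item \emph{Linearized:} $f=f_1+f_2$ with $f_1\in\mathcal S^{1,1}_{\mu_f,L_f}(\X)$ and $f_2\in\mathcal S^0_0(\X)$, the initial points $x_0,v_0$ lie in $\X$, and
\[
u_k=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\qquad p_k=\nabla f_1(u_k),\qquad h=f_2+\delta_\X.
\]
\end{itemize}
The $y$-block also has one of these types, with $(y,w,g,B,\beta,\Y)$ in place of $(x,v,f,A,\gamma,\X)$ here and in \eqref{eq:v}, and with the same $\bl$.
\end{assum}

In the first family of \cite{LZ} both blocks are implicit. In the second, the $x$-block is linearized and the $y$-block is implicit. In the third, sketched in \cite[Remark 4.1]{LZ}, both are linearized.

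\subsection{A single-step analysis}
Fix $k$ and write $\Delta v=v_{k+1}-v_k$ and $\Delta w=w_{k+1}-w_k$. The \emph{lower model} of $f$ at step $k$ is
\[
\phi_f(x):=f_1(u_k)+\ip{p_k,x-u_k}+\frac{\mu_f}2\nm{x-u_k}^2+h(x),\qquad x\in\R^m.
\]
Clearly $\phi_f-\frac{\mu_f}2\nm\cdot^2$ is convex. The model $\phi_g$ is defined in the same way, and the next lemma applies to it as well.

\begin{lem}\label{lem:model}
Under Assumption~\ref{as}, we have $x_{k+1}\in\X$, and
\begin{enumerate}
\item[\rm(a)] $\phi_f\le f+\delta_\X$;
\item[\rm(b)] $v_{k+1}$ minimizes $\alpha_k\phi_f(v)+\alpha_k\ip{\bl,Av}+\frac{\gamma_k}2\nm{v-v_k}^2$ over $\R^m$;
\item[\rm(c)] $f(x_{k+1})\le\phi_f(x_{k+1})+\frac{L_f\alpha_k^2}{2(1+\alpha_k)^2}\nm{\Delta v}^2$.
\end{enumerate}
\end{lem}
\begin{proof}
For an implicit block, $u_k=x_{k+1}\in\X$ because $N_\X(x_{k+1})\ne\emptyset$. For a linearized block, $v_{k+1}\in\operatorname{dom}h\subset\X$, so $u_k,x_{k+1}\in\X$ by induction. Now (a) is \eqref{eq:mu}, and \eqref{eq:v} is the optimality condition for (b). For an implicit block, (c) is the equality $\phi_f(u_k)=f(u_k)$. For a linearized block it follows from \eqref{eq:L}, since $x_{k+1}-u_k=\alpha_k\Delta v/(1+\alpha_k)$.
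\end{proof}

With $D_k(x,y):=\frac{\gamma_k}2\nm x^2+\frac{\beta_k}2\nm y^2$, the discrete Lyapunov function of \cite{LZ} is
\[
\E_k:=D_k(\zeta_k-z^*)+G(z_k)+\frac{\theta_k}2\nm{\lambda_k-\lambda^*}^2.
\]

\begin{lem}\label{lem:step}
Let $e_k:=\frac{\alpha_k^2}{2(1+\alpha_k)}\big(L_f\nm{\Delta v}^2+L_g\nm{\Delta w}^2\big)$. Under Assumption~\ref{as}, for any $\alpha_k>0$ and any $\bl$,
\begin{equation}\label{eq:step}
(1+\alpha_k)\E_{k+1}\le\E_k+e_k+\frac{\theta_k}2\nm{\lambda_{k+1}-\bl}^2-D_k(\Delta v,\Delta w).
\end{equation}
\end{lem}
\begin{proof}
Put
\[
\Phi(z):=\phi_f(x)+\phi_g(y)+\ip{\lambda^*,r(z)}-F^*,\qquad s:=\alpha_k\ip{\bl-\lambda^*,r(\zeta_{k+1})}.
\]
The function $\Phi$ is convex, $\Phi\le G$ by (a), and $\Phi(\zeta_{k+1})$ is finite by (b). The estimate \eqref{eq:step} is the sum of the three inequalities
\begin{align}
(1+\alpha_k)D_{k+1}(\zeta_{k+1}-z^*)&\le D_k(\zeta_k-z^*)-\alpha_k\Phi(\zeta_{k+1})-s-D_k(\Delta v,\Delta w),\label{eq:one}\\
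(1+\alpha_k)G(z_{k+1})&\le G(z_k)+\alpha_k\Phi(\zeta_{k+1})+e_k,\label{eq:two}\\
(1+\alpha_k)\frac{\theta_{k+1}}2\nm{\lambda_{k+1}-\lambda^*}^2&\le\frac{\theta_k}2\nm{\lambda_k-\lambda^*}^2+s+\frac{\theta_k}2\nm{\lambda_{k+1}-\bl}^2.\label{eq:three}
\end{align}

By (b), $\zeta_{k+1}$ minimizes
\[
H:=\alpha_k\Phi+\alpha_k\ip{\bl-\lambda^*,r(\cdot)}+D_k(\cdot-\zeta_k),
\]
and $H-(1+\alpha_k)D_{k+1}$ is convex by \eqref{eq:par}. Since $\Phi(z^*)\le0$ and $r(z^*)=0$, we have $H(z^*)\le D_k(\zeta_k-z^*)$. So \eqref{eq:growth} with $z=z^*$ gives \eqref{eq:one}.

By (c) and Jensen's inequality,
\[
(1+\alpha_k)G(z_{k+1})-e_k\le(1+\alpha_k)\Phi(z_{k+1})\le\Phi(z_k)+\alpha_k\Phi(\zeta_{k+1}),
\]
and $\Phi(z_k)\le G(z_k)$ gives \eqref{eq:two}.

Finally, \eqref{eq:avg} and an expansion of the squares show that
\begin{align*}
2s/\theta_k&=2\ip{\bl-\lambda^*,\lambda_{k+1}-\lambda_k}\\
&=\nm{\lambda_{k+1}-\lambda^*}^2-\nm{\lambda_k-\lambda^*}^2-\nm{\lambda_{k+1}-\bl}^2+\nm{\lambda_k-\bl}^2.
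\end{align*}
Dropping the last square and using $(1+\alpha_k)\theta_{k+1}=\theta_k$ gives \eqref{eq:three}.
\end{proof}

\begin{rem}
For an implicit block, $v_{k+1}$ is an extrapolated point and may lie outside $\X\cap\operatorname{dom}f$. Jensen's inequality for $G$ itself is then useless. The model is finite at $v_{k+1}$, and its value there cancels between \eqref{eq:one} and \eqref{eq:two} without being estimated. This is why one proof serves both types of block.
\end{rem}

\subsection{The semi-implicit and explicit choices}\label{sec:choice}
The three multipliers used in \cite{LZ} have the form $\bl=\lambda_k+\frac{\alpha_k}{\theta_k}r(\bar\zeta_k)$. We attach two constants to each:
\begin{equation}\label{eq:choice}
(K_f,K_g):=\begin{cases}
(0,\nm B)&\text{if }\bar\zeta_k=(v_{k+1},w_k),\\
(\nm A,0)&\text{if }\bar\zeta_k=(v_k,w_{k+1}),\\
(\sqrt2\nm A,\sqrt2\nm B)&\text{if }\bar\zeta_k=(v_k,w_k).
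\end{cases}
\end{equation}
The difference $\lambda_{k+1}-\bl$ is $\alpha_k/\theta_k$ times $B\Delta w$, $A\Delta v$ or $A\Delta v+B\Delta w$, respectively. In every case,
\begin{equation}\label{eq:K}
\frac{\theta_k}2\nm{\lambda_{k+1}-\bl}^2\le\frac{\alpha_k^2}{2\theta_k}\big(K_f^2\nm{\Delta v}^2+K_g^2\nm{\Delta w}^2\big).
\end{equation}
All the step size rules of \cite{LZ} are instances of
\begin{equation}\label{eq:alpha}
\frac1{\alpha_k^2}=\frac{L_f+K_f^2/\theta_k}{\gamma_k}+\frac{L_g+K_g^2/\theta_k}{\beta_k},
\end{equation}
where $L_f,L_g,K_f,K_g$ are not all zero; see Remark~\ref{rem:match}. We take
\begin{equation}\label{eq:init}
\gamma_0\ge\mu_f,\qquad\beta_0\ge\mu_g.
\end{equation}
This includes the setting of \cite{LZ}, where $\gamma_0=\mu_f$ if $\mu_f>0$ and $\beta_0=\mu_g$ if $\mu_g>0$.

\subsection{Decay estimate of the scaling factor}
From now on, an entry of a minimum is omitted if it has a vanishing $\mu_f$ or $\mu_g$ in a denominator. Each quantity with subscript $f$ has a counterpart with subscript $g$, in which $\beta_0$ replaces $\gamma_0$.

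\begin{lem}\label{lem:count}
Assume \eqref{eq:par}, \eqref{eq:alpha} and \eqref{eq:init}. Put $c:=\ln(1+\alpha_0)/\alpha_0$ and $T:=1/\theta_k$. Then $ck\le J_f+J_g$, where
\begin{equation}\label{eq:J}
J_f:=\min\left\{\frac{K_f(T-1)}{\sqrt{\gamma_0}}+\frac{2\sqrt{L_f}(\sqrt T-1)}{\sqrt{\gamma_0}},\ \
\frac{\sqrt{L_f}\ln T}{\sqrt{\mu_f}}+\frac{2K_f(\sqrt T-1)}{\sqrt{\mu_f}}\right\}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:par}, $\gamma_j=\theta_j\gamma_0+(1-\theta_j)\mu_f$ with $0<\theta_j\le1$. Hence $\max\{\theta_j\gamma_0,\mu_f\}\le\gamma_j\le\gamma_0$, and likewise for $\beta_j$. So \eqref{eq:alpha} gives $\alpha_j\le\alpha_0$ and, for all $t\ge1/\theta_j$,
\[
\frac1{\alpha_j}\le\omega_f(t)+\omega_g(t),\qquad
\omega_f(t):=\big(\sqrt{L_f}+K_f\sqrt t\big)\min\left\{\sqrt{\frac t{\gamma_0}},\ \frac1{\sqrt{\mu_f}}\right\}.
\]
Since $\ln(1+\alpha)/\alpha$ decreases in $\alpha$,
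\[
c\le\frac{\ln(1+\alpha_j)}{\alpha_j}=\int_{1/\theta_j}^{1/\theta_{j+1}}\frac{\dd t}{\alpha_jt}\le\int_{1/\theta_j}^{1/\theta_{j+1}}\big(\omega_f(t)+\omega_g(t)\big)\frac{\dd t}t.
\]
Sum over $0\le j<k$. Integrating each entry of the minimum gives $\int_1^T\omega_f(t)\,\dd t/t\le J_f$, and likewise for $g$.
\end{proof}

\subsection{Nonergodic mixed-type rates}
The rate contributed by the $x$-block is
\[
\rho_f(k):=\min\left\{\frac{K_f}{\sqrt{\gamma_0}\,k}+\frac{L_f}{\gamma_0k^2},\ \
\exp\Big(-\frac k4\sqrt{\frac{\mu_f}{L_f}}\Big)+\frac{K_f^2}{\mu_fk^2}\right\},
\]
where the exponential is read as $0$ if $L_f=0<\mu_f$.

\begin{thm}\label{thm:main}
Consider the scheme \eqref{eq:par}--\eqref{eq:v} under Assumption~\ref{as}, with one of the choices \eqref{eq:choice}, the step size \eqref{eq:alpha} and the initial setting \eqref{eq:init}. Then $(1+\alpha_k)\E_{k+1}\le\E_k$ for all $k\ge0$, and the following hold for all $k\ge1$.
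\begin{enumerate}
\item[\rm(i)] We have $(x_k,y_k)\in\X\times\Y$ and
\begin{align*}
\mathcal L(x_k,y_k,\lambda^*)-\mathcal L(x^*,y^*,\lambda_k)\le\E_k&\le\theta_k\E_0,\\
\nm{Ax_k+By_k-b}&\le\theta_k\mathcal R_0,\\
|F(x_k,y_k)-F^*|&\le\theta_k\big(\E_0+\nm{\lambda^*}\mathcal R_0\big),
\end{align*}
where $\mathcal R_0:=\sqrt{2\E_0}+\nm{\lambda_0-\lambda^*}+\nm{Ax_0+By_0-b}$.
\item[\rm(ii)] If $\alpha_0\le1$, then $\theta_k\le576\max\{\rho_f(k),\rho_g(k)\}$.
\item[\rm(iii)] If both blocks are implicit and $\bar\zeta_k=(v_{k+1},w_k)$, then, with no restriction on $\alpha_0$,
\[
\theta_k\le\min\left\{\frac Q{Q+\sqrt{\beta_0}\,k},\ \frac{4Q^2}{(2Q+\sqrt{\mu_g}\,k)^2}\right\},\qquad Q:=\nm B+\sqrt{\beta_0}.
\]
For $\bar\zeta_k=(v_k,w_{k+1})$ the same holds with $(A,\gamma_0,\mu_f)$ in place of $(B,\beta_0,\mu_g)$.
\end{enumerate}
\end{thm}
\begin{proof}
Insert \eqref{eq:K} into \eqref{eq:step}. The coefficient of $\nm{\Delta v}^2$ is at most $\frac12\big[\alpha_k^2(L_f+K_f^2/\theta_k)-\gamma_k\big]$, which is nonpositive by \eqref{eq:alpha}. The same holds for $\nm{\Delta w}^2$. Thus $(1+\alpha_k)\E_{k+1}\le\E_k$, and $\E_k\le\theta_k\E_0$ by \eqref{eq:par}.

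(i) Lemma~\ref{lem:model} gives $z_k\in\X\times\Y$. The three parts of $\E_k$ are nonnegative, so $0\le G(z_k)\le\E_k$ and $\nm{\lambda_k-\lambda^*}\le\sqrt{2\E_0}$. Since $r$ is affine, \eqref{eq:par} and \eqref{eq:avg} give
\begin{equation}\label{eq:inv}
\frac{r(z_{k+1})}{\theta_{k+1}}=\frac{r(z_k)+\alpha_kr(\zeta_{k+1})}{\theta_k}=\frac{r(z_k)}{\theta_k}+\lambda_{k+1}-\lambda_k.
\end{equation}
Hence $r(z_k)=\theta_k\big(r(z_0)+\lambda_k-\lambda_0\big)$, and $\nm{r(z_k)}\le\theta_k\mathcal R_0$. The last bound follows from $F(z_k)-F^*=G(z_k)-\ip{\lambda^*,r(z_k)}$.

(ii) In Lemma~\ref{lem:count} we now have $c\ge\ln2>2/3$. So one of $J_f$ and $J_g$, say $J_f$, is at least $k/3=k/4+k/12$. In each entry of \eqref{eq:J}, therefore, the first summand is at least $k/4$ or the second is at least $k/12$. Solving for $\theta_k=1/T$, the first entry gives
\[
\theta_k\le\max\left\{\frac{4K_f}{\sqrt{\gamma_0}\,k},\ \frac{576L_f}{\gamma_0k^2}\right\},
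\]
and, if $\mu_f>0$, the second gives
\[
\theta_k\le\max\left\{\exp\Big(-\frac k4\sqrt{\frac{\mu_f}{L_f}}\Big),\ \frac{576K_f^2}{\mu_fk^2}\right\}.
\]
Thus $\theta_k\le576\rho_f(k)$.

(iii) Here $L_f=L_g=K_f=0$ and $K_g=\nm B$. So $J_f=0$, $\alpha_0=\sqrt{\beta_0}/\nm B$ and $c\ge1/(1+\alpha_0)=\nm B/Q$. Lemma~\ref{lem:count} gives $k\nm B/Q\le J_g$, that is,
\[
T\ge1+\frac{\sqrt{\beta_0}\,k}Q\qquad\text{and}\qquad\sqrt T\ge1+\frac{\sqrt{\mu_g}\,k}{2Q}.
\]
This is the claim. The other choice is symmetric.
\end{proof}

\begin{rem}\label{rem:match}
The six theorems of \cite{LZ} are the following cases. In all of them the $y$-block is implicit, so $L_g=0$.
\begin{center}\small
\begin{tabular}{cllll}
\toprule
Theorem in \cite{LZ}&$x$-block&$\bar\zeta_k$&Rule \eqref{eq:alpha}&Rate\\
\midrule
3.1&implicit&$(v_{k+1},w_k)$&$\nm B^2\alpha_k^2=\beta_k\theta_k$&(iii)\\
3.2&implicit&$(v_k,w_{k+1})$&$\nm A^2\alpha_k^2=\gamma_k\theta_k$&(iii)\\
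3.3&implicit&$(v_k,w_k)$&$2(\beta_k\nm A^2+\gamma_k\nm B^2)\alpha_k^2=\gamma_k\beta_k\theta_k$&(ii)\\
4.1&linearized&$(v_{k+1},w_k)$&$(L_f\beta_k\theta_k+\gamma_k\nm B^2)\alpha_k^2=\gamma_k\beta_k\theta_k$&(ii)\\
4.2&linearized&$(v_k,w_{k+1})$&$(L_f\theta_k+\nm A^2)\alpha_k^2=\gamma_k\theta_k$&(ii)\\
4.3&linearized&$(v_k,w_k)$&$(L_f\beta_k\theta_k+2\beta_k\nm A^2+2\gamma_k\nm B^2)\alpha_k^2=\gamma_k\beta_k\theta_k$&(ii)\\
\bottomrule
\end{tabular}
\end{center}
In the first two rows, (iii) is exactly the bound of \cite{LZ}. In the last four, the extra condition on $\gamma_0$ and $\beta_0$ imposed in \cite{LZ} is exactly $\alpha_0\le1$, and the bound stated there is $\theta_k\le C(\rho_f(k)+\rho_g(k))$ with an unspecified constant $C$. When $\mu_f=0$, Theorem 4.1 there keeps the entry $\exp(0)=1$ in the minimum, which is covered by $\theta_k\le1$.
\end{rem}

\section{Conclusions and Discussions}\label{sec:concl}
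The contraction of the Lyapunov function of \cite{LZ} rests on three facts: the growth of a strongly convex function away from its minimizer, Jensen's inequality, and an expansion of squares. The mixed-type rates take the form of one term per block because the bound on $k$ in Lemma~\ref{lem:count} does.

Since the blocks enter symmetrically, Theorem~\ref{thm:main} also supplies step sizes and rates for the third family, which \cite[Remark 4.1]{LZ} leaves without proof. The description of these rates as optimal in \cite{LZ} is a comparison with lower bounds proved elsewhere, for example in \cite{OX}. It is not part of the six theorems, and we have not revisited it.

\appendix
\section{The Primal-Dual Formulations}\label{app}
The theorems of \cite{LZ} also record the implementable form of each scheme. We verify these forms here; the convergence proof does not use them.

For an implicit block, put $\eta_k=(1+\alpha_k)\gamma_k+\mu_f\alpha_k$ and $\tilde x_k=x_k+\alpha_k\gamma_k(v_k-x_k)/\eta_k$. Substituting $v_{k+1}=x_{k+1}+(x_{k+1}-x_k)/\alpha_k$ turns \eqref{eq:v} into $p_k+A^\top\bl+\eta_k(x_{k+1}-\tilde x_k)/\alpha_k^2=0$. This is the optimality condition for
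\begin{equation}\label{eq:A1}
x_{k+1}=\argmin_{x\in\X}\Big\{f(x)+\ip{\bl,Ax}+\frac{\eta_k}{2\alpha_k^2}\nm{x-\tilde x_k}^2\Big\}.
\end{equation}
As in \cite{LZ}, $\partial(f+\delta_\X)$ is identified here with $\partial f+N_\X$. The identification is automatic if $\delta_\X$ is included in $f$.

For a linearized block, put $\tilde\eta_k=\gamma_k+\mu_f\alpha_k$ and $\tilde v_k=(\gamma_kv_k+\mu_f\alpha_ku_k)/\tilde\eta_k$. Completing the square in Lemma~\ref{lem:model}(b) shows that \eqref{eq:v} is equivalent to
\begin{equation}\label{eq:A2}
v_{k+1}=\argmin_{v\in\X}\Big\{f_2(v)+\ip{\nabla f_1(u_k),v}+\ip{\bl,Av}+\frac{\tilde\eta_k}{2\alpha_k}\nm{v-\tilde v_k}^2\Big\}.
\end{equation}

If $\bl$ does not involve $v_{k+1}$, then \eqref{eq:A1} and \eqref{eq:A2} are plain proximal steps. Otherwise $\bar\zeta_k=(v_{k+1},w_k)$, and \eqref{eq:avg} gives
\[
\bl=\hat\lambda_k+\frac{r(x_{k+1},y_k)}{\theta_{k+1}},\qquad
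\hat\lambda_k:=\lambda_k-\frac{r(z_k)}{\theta_k}+\frac{\alpha_k}{\theta_k}B(w_k-y_k).
\]
The functions
\[
x\mapsto\ip{\hat\lambda_k,Ax}+\frac1{2\theta_{k+1}}\nm{r(x,y_k)}^2
\qquad\text{and}\qquad
v\mapsto\ip{\lambda_k,Av}+\frac{\alpha_k}{2\theta_k}\nm{r(v,w_k)}^2
\]
then have gradient $A^\top\bl$ at $x_{k+1}$ and $v_{k+1}$, respectively. They can therefore replace the terms containing $\bl$ in \eqref{eq:A1} and \eqref{eq:A2} without changing the optimality conditions. This gives the augmented subproblems of \cite{LZ}, and the $y$-block is symmetric. Every subproblem is proper, closed and strongly convex, so the iterations are well defined.

\end{document}
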